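# Separating Trust Region and Line Search Techniques When the Model Hessian Is Too Small

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a step is too long, a trust region method reduces its radius, whereas the algorithm of Nocedal and Yuan backtracks. We ask whether a sufficiently good choice of radii can replace backtracking. We consider spherical trust regions and positive definite model Hessians of condition number at most $\kappa$, and assume that the curvature of the objective lies between $\ell$ and $L$ times that of the model. For fixed $L>2$ and $\ell>0$, well chosen radii reduce the error by a factor $\epsilon$ in $O(\kappa^{1-2/L}\log(1/\epsilon))$ exact trust region steps. No smaller exponent is valid for all $\ell$. This remains true with exact Hessians, for all deterministic methods with a finite budget of evaluations. For quadratics of unrestricted dimension, with the model Hessian equal to the true one divided by $L$, the optimal number of steps is of order $\kappa^\alpha\log(1/\epsilon)$, where $\alpha\in(0,\frac12)$ solves $(L-1)^\alpha\cos\pi\alpha=1$. With Armijo backtracking, and a radius that is doubled while it is active, the power of $\kappa$ disappears.

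*Key words:* trust region methods, backtracking, lower complexity bounds, condition number.

## 1. Introduction

This paper compares two ways of shortening a step in algorithms for the problem

$$\min_{x\in\Re^n} f(x). \tag{1.1}$$

Both begin with the subproblem

$$\min_{\|d\|\le\Delta_k}\ \phi_k(d)=g_k^Td+\tfrac12 d^TB_kd, \tag{1.2}$$

where $g_k=\nabla f(x_k)$ and the model Hessian $B_k$ will always be positive definite. If the step is poor, a *pure* trust region method solves (1.2) again with another radius. Whatever rules it follows, its accepted iterates satisfy

$$x_{k+1}=x_k-(B_k+\lambda_kI)^{-1}g_k,\qquad \lambda_k\ge0. \tag{1.3}$$

Conversely, every $\lambda_k\ge0$ arises from some radius. The algorithm of Nocedal and Yuan (1998) instead backtracks from the failed trial point.

Nocedal and Yuan present backtracking mainly as a saving in linear algebra. They argue that when a small $B_k$ makes the step too long, reducing the radius imitates a line search at a higher cost. In their closing section, however, they suggest that backtracking may be the more effective remedy for a very poor step. This raises a question. *If subproblems could be solved at no cost, and the radii were chosen ideally, would backtracking still be needed?*

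We show that it would. Raising $\lambda_k$ first shortens the components of the step that belong to small eigenvalues of $B_k$, and leaves any overshoot in the other components almost intact. To measure the overshoot we assume that

$$\tfrac{\ell}{2}\,u^TB(x)u\ \le\ f(x+u)-f(x)-\nabla f(x)^Tu\ \le\ \tfrac{L}{2}\,u^TB(x)u \tag{1.4}$$

for all $x$ and $u$, where $B_k=B(x_k)$ and $B(x)$ has condition number at most $\kappa$. We count the steps needed to reduce $f-\min f$ by a factor $\epsilon$. If $L<2$, the steps with $\lambda_k=0$ converge at a rate independent of $\kappa$. For fixed $L>2$ we prove the following.

1. Suitable radii give the bound $O(\ell^{-1}\kappa^{1-2/L}\log(1/\epsilon))$. For each positive $\beta<1-2/L$ there is an $\ell>0$, independent of $\kappa$, for which every choice of radii needs at least order $\kappa^\beta\log(1/\epsilon)$ steps in the worst case. For deterministic methods with a finite budget of evaluations this holds even if $B=\nabla^2f$ (Section 3).
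2. If $f$ is quadratic and $B=\nabla^2f/L$, the best possible bound valid in all dimensions is of order $\kappa^\alpha\log(1/\epsilon)$, where $(L-1)^\alpha\cos\pi\alpha=1$ and $0<\alpha<\frac12$. It is attained by a monotone method that knows $L$ and bounds on the spectrum (Section 4).

For example, if $B=\nabla^2f/9$, the best pure method needs order $\kappa^{1/3}\log(1/\epsilon)$ steps on the worst quadratics. The algorithm of Nocedal and Yuan, with their interpolation formula and a large initial radius, solves the same problems in one iteration. Section 5 discusses this and gives a general bound for backtracking.

For $B=\nabla^2f$, condition (1.4) comes from Karimireddy, Stich and Jaggi (2018) and Gower, Kovalev, Lieder and Richtárik (2019), who impose it on a level set. They show that Newton's method with steplength $1/L$ needs $O((L/\ell)\log(1/\epsilon))$ steps. The first of these papers also obtains a linear rate for a trust region method in which the model Hessian is multiplied by a constant $\sigma$. That device is equivalent to backtracking by $1/\sigma$ from the radius $\sigma\Delta_k$, and our results show that no radius rule can replace it. For the steps (1.3), the usual comparison with steepest descent gives a bound linear in $\kappa$.

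Lower bounds for broad classes of methods containing (1.3) are given by Cartis, Gould and Toint (2018), and for classes of radius rules by Jiang, Marumo, Jiang and Takeda (2026). These concern nonconvex functions, and the dependence on the tolerance or on unknown constants. We know of no earlier determination of the best dependence of (1.3) on $\kappa$ when $L>2$.

There is also a connection with differential equations. The iteration (1.3) is a linearly implicit scheme for the gradient flow (Higham (1999)). In the setting of Section 4 it is the $\theta$-method with $\theta=1/L$, so that $L=2$ is the familiar limit of A-stability. Moore and Petzold (1994) observe that inaccurate Jacobians restrict the time step, and Eriksson, Johnson and Logg (2003) stabilize long explicit steps by short ones.

*Notation.* We use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and write $A\preceq B$ if $B-A$ is positive semi-definite. We set $E_k=f(x_k)-\min f$ and $\log^+t=\max\{0,\log t\}$. The index in (1.3) counts accepted steps only.

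## 2. The Trial Step

In this section we estimate how much one step can gain. We work under the following conditions.

**Assumptions 2.1**
*1) $f$ is differentiable, and each $B(x)$ is symmetric and positive definite with condition number at most $\kappa$.*
*2) There are constants $0<\ell\le L$ such that (1.4) holds for all $x,u\in\Re^n$.*

The first inequality in (1.4) implies that $f$ has bounded level sets and attains its minimum. Fix a point $x$ with $g=\nabla f(x)\ne0$, write $B=B(x)$, and define

$$d(\lambda)=-(B+\lambda I)^{-1}g,\qquad F(\lambda)=-g^Td(\lambda).$$

Since $F'(\lambda)=-\|d(\lambda)\|^2$, we have

$$d(\lambda)^TBd(\lambda)=F(\lambda)+\lambda F'(\lambda)\le F(\lambda). \tag{2.1}$$

Minimizing the lower bound on $f(x+u)$ in (1.4) gives

$$F(0)\ge2\ell\,(f(x)-\min f). \tag{2.2}$$

The upper bound gives

$$f(x)-f(x+d(\lambda))\ \ge\ G(\lambda)\equiv F(\lambda)-\tfrac L2\,d(\lambda)^TBd(\lambda). \tag{2.3}$$

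If $L<2$, then $G(0)\ge\ell(2-L)(f(x)-\min f)$, and conditioning plays no role. For larger $L$ we find a good multiplier by averaging.

**Lemma 2.2** *Let Assumptions 2.1 hold with $L\ge2$, and define*

$$\gamma=1-\frac2L,\qquad T=2(L\kappa)^\gamma+\frac2L\int_1^{L\kappa}s^{\gamma-1}ds. \tag{2.4}$$

*Then $\max_{\lambda\ge0}G(\lambda)\ge(\ell/T)(f(x)-\min f)$.*

**Proof.** If $\lambda\ge L\|B\|$, then $B\preceq(B+\lambda I)/L$, and hence $G(\lambda)\ge F(\lambda)/2>0$. Since $G$ is continuous and tends to zero, it has a positive maximum $G_*$.

Let $\sigma$ be the smallest eigenvalue of $B$. By (2.1) we have $G=-\frac L2(\lambda F'+\gamma F)$, so that

$$\frac{d}{ds}\big[s^\gamma F(\sigma s)\big]=-\frac2L\,s^{\gamma-1}G(\sigma s).$$

We integrate from $1$ to $L\kappa$ and use $\sigma L\kappa\ge L\|B\|$ to obtain

$$F(\sigma)=(L\kappa)^\gamma F(\sigma L\kappa)+\frac2L\int_1^{L\kappa}s^{\gamma-1}G(\sigma s)\,ds\le TG_*.$$

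The result follows from $F(\sigma)\ge F(0)/2$ and (2.2). **QED**

Our lower bounds start from quadratics $f(x)=\frac12x^THx$. If $Hv=hv$ and $B_kv=ahv$ with $a>0$, the step (1.3) multiplies $v^Tx_k$ by $r_a(h/\lambda_k)$, where

$$r_a(y)=1-\frac{y}{1+ay},\qquad r_a(\infty)=1-\frac1a. \tag{2.5}$$

Here $h/0=\infty$. When $a<\frac12$, a step damps the components for which $h/\lambda_k$ is small and amplifies those for which it is large. We will weight the eigenvalues so that these effects nearly cancel for every $\lambda_k$. Averaging logarithms against a measure in this way is a standard device of potential theory (see Saff and Totik (1997)).

**Lemma 2.3** *Let $K:(0,\infty]\to[-\infty,\infty)$ satisfy $K\le0$ on $(0,y_0)$ and $0\le K\le\bar K$ on $[y_0,\infty]$. Let $\kappa>1$ and $\beta>0$, and let $\nu$ be a positive measure on $(0,\infty)$ with*

$$0<\nu([1,\infty))<\infty,\qquad \nu((\kappa,\infty))\le\kappa^{-\beta}\nu([1,\infty)).$$

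*Suppose that $\int K(h/\lambda)\,d\nu(h)$ converges absolutely and is nonnegative for all $\lambda>0$. If $\omega$ is the restriction of $\nu$ to $[1,\kappa]$, normalized to have mass one, then*

$$\int K(h/\lambda)\,d\omega(h)\ge-\frac{\bar K}{\kappa^\beta-1}\qquad\text{for all }\lambda\ge0. \tag{2.6}$$

**Proof.** If $1/\lambda\ge y_0$, the integrand in (2.6) is nonnegative. Otherwise $K(h/\lambda)\le0$ for $h<1$, so the integral with respect to $\nu$ over $[1,\infty)$ is nonnegative. The integral over $[1,\kappa]$ is therefore at least $-\bar K\nu((\kappa,\infty))$. Finally, $\nu((\kappa,\infty))/\nu([1,\kappa])\le1/(\kappa^\beta-1)$. **QED**

## 3. General Models and Exact Hessians

Lemma 2.2 and (2.3) immediately give an upper bound.

**Theorem 3.1** *Let Assumptions 2.1 hold with $L\ge2$, and let $\lambda_k$ maximize the function $G$ at $x_k$. Then the iteration (1.3) satisfies $E_{k+1}\le(1-\ell/T)E_k$, where*

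$$T=2+\log(2\kappa)\ \text{ if }L=2,\qquad T\le\Big(2+\frac{2}{L-2}\Big)(L\kappa)^{1-2/L}\ \text{ if }L>2.$$

This rule requires knowledge of $L$, but it looks only one step ahead. We now show that planning the whole sequence of radii, even with complete knowledge of the problem, cannot give a smaller exponent for all $\ell$.

**Theorem 3.2** *Let $L>2$ and $0<\beta<1-2/L$. There are constants $b>1$ and $C$, depending only on $L$ and $\beta$, with the following property. For every $\kappa_0>1$ there exist $n\le C(1+\log\kappa_0)$, a point $x_1\neq0$, and symmetric matrices satisfying*

$$I\preceq H\preceq\kappa_0I,\qquad H/L\preceq B(x)\preceq bH\quad(x\in\Re^n),$$

*such that, for $f(x)=\frac12x^THx$, every sequence (1.3) satisfies*

$$E_{N+1}\ge(L-1)^{-2N/(\kappa_0^\beta-1)}E_1\qquad\text{for all }N. \tag{3.1}$$

These problems satisfy Assumptions 2.1 with $\ell=1/b$ and $\kappa=Lb\kappa_0$.

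**Proof.** Let $a=1/L$. For $0<w\le\frac12$ and $b>1$ define

$$K(y)=\log\big(w\,r_a(y)^2+(1-w)\,r_b(y)^2\big).$$

We have $|r_a|\le L-1$ and $1-1/b\le r_b\le1$. Thus $K$ is continuous on $[0,\infty]$ and is bounded above by $\bar K=2\log(L-1)$. Also $K(y)=O(y)$ at zero. The proof has four parts.

I) We choose $w$ and $b$ so that

$$\int_0^\infty K(y)\,y^{-\beta-1}dy>0. \tag{3.2}$$

Two beta integrals give

$$\begin{aligned}\int_0^\infty(r_a^2-1)\,y^{-\beta-1}dy&=\int_0^\infty\Big[\frac{y^{1-\beta}}{(1+ay)^2}-\frac{2y^{-\beta}}{1+ay}\Big]dy\\&=\frac{\pi a^{\beta-2}}{\sin\pi\beta}\,(1-\beta-2a)>0.\end{aligned}$$

Since $|\log(1+wt)|\le2w|t|$ for $t\ge-1$, dominated convergence shows that

$$\frac1w\int_0^\infty\log\big(1+w(r_a^2-1)\big)\,y^{-\beta-1}dy$$

tends to this positive number as $w\to0$. Fix $w$ so that the last integral is positive. As $b\to\infty$, $K$ increases to $\log(1+w(r_a^2-1))$. By monotone convergence, (3.2) holds for some finite $b$.

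II) We show that $K$ changes sign only once. Put $s=1/y$ and $\mu_i=w(a+s)^{-i}+(1-w)(b+s)^{-i}$. Then $e^K-1=\mu_2-2\mu_1$. By the Cauchy–Schwarz inequality,

$$\frac{d}{ds}\,\frac{\mu_2}{\mu_1}=\frac{\mu_2^2-2\mu_1\mu_3}{\mu_1^2}<0.$$

Hence $\mu_2/\mu_1$ increases with $y$. It tends to zero as $y\to0$, and by (3.2) it exceeds 2 somewhere. Thus $K$ has the sign pattern required in Lemma 2.3.

III) We construct a discrete measure. The function $\varphi(t)=e^{-\beta t}K(e^t)$ has a positive integral over the real line, by (3.2). Both $\varphi$ and $\varphi'$ decay exponentially at $\pm\infty$. For all $t$ and all $\tau>0$,

$$\Big|\tau\sum_{j=-\infty}^\infty\varphi(t+j\tau)-\int\varphi\Big|\le\tau\int|\varphi'|.$$

We can therefore fix $\tau$ so that these sums are positive for all $t$. Let $\nu$ give mass $h_j^{-\beta}$ to $h_j=e^{j\tau}$, for each integer $j$. Taking $t=-\log\lambda$, we see that Lemma 2.3 applies with $\kappa_0$ in place of $\kappa$. It gives weights $\omega_j$ at the points $h_0,\dots,h_J$, where $J=\lfloor\tau^{-1}\log\kappa_0\rfloor$.

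IV) We define the problem. Split $x\in\Re^{2J+2}$ into blocks $x^{(j)}\in\Re^2$, and let $H$ act as $h_jI$ on block $j$. Choose $x_1$ so that $\frac12h_j\|x_1^{(j)}\|^2=\omega_j$, which gives $E_1=1$. For each $x$ and $j$, choose a unit vector $v\in\Re^2$ with $(v^Tx^{(j)})^2=w\|x^{(j)}\|^2$. Let $B(x)$ be block diagonal, with $j$-th block

$$h_j\big(a\,vv^T+b\,(I-vv^T)\big).$$

By (2.5), step $k$ multiplies $\|x^{(j)}\|^2$ by $\exp K(h_j/\lambda_k)$. Jensen's inequality and (2.6) now give

$$\begin{aligned}E_{N+1}&=\sum_j\omega_j\exp\sum_{k=1}^NK(h_j/\lambda_k)\\&\ge\exp\sum_{k=1}^N\sum_j\omega_jK(h_j/\lambda_k)\ \ge\ \exp\Big(-\frac{N\bar K}{\kappa_0^\beta-1}\Big).\quad\textbf{QED}\end{aligned}$$

One might hope to avoid this behavior by using exact second derivatives. The next lemma shows that, on any finite set, the matrices $B(x)$ are the Hessians of a function with nearly the same constant $L$.

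**Lemma 3.3** *Let $H$ be symmetric and positive definite, and let $0<\delta<a\le1\le b$. Let $Z\subset\Re^n$ be finite, and suppose that symmetric matrices $aH\preceq B(z)\preceq bH$ are given for $z\in Z$. Then there is an $f\in C^\infty(\Re^n)$ such that*

$$f(z)=\tfrac12z^THz,\qquad\nabla f(z)=Hz,\qquad\nabla^2f(z)=B(z)\qquad(z\in Z), \tag{3.3}$$

*and, for all $x$ and $u$,*

$$(a-\delta)H\preceq\nabla^2f(x)\preceq(b+\delta)H, \tag{3.4}$$

$$f(x+u)-f(x)-\nabla f(x)^Tu\le\tfrac12(a^{-1}+\delta)\,u^T\nabla^2f(x)u. \tag{3.5}$$

**Proof.** After a linear change of variables we may assume that $H=I$. Choose $r>0$ so that the closed balls of radius $r$ about the points of $Z$ are disjoint. Let $\chi$ be a smooth nonincreasing function that equals 1 on $(-\infty,-1]$ and 0 on $[0,\infty)$. For $0<\eta\le1$ put

$$c_z(x)=\chi\big(\eta\log(\|x-z\|/r)\big),\qquad c_z(z)=1,\qquad S_z=B(z)-I,$$

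and define

$$f(x)=\tfrac12\|x\|^2+\tfrac12\sum_{z\in Z}c_z(x)\,(x-z)^TS_z(x-z).$$

Since $c_z=1$ near $z$, the function $f$ is smooth and satisfies (3.3).

In what follows, the constants in $O(\eta)$ do not depend on $x$ or $u$. We have $\|\nabla c_z\|=O(\eta)/\|x-z\|$ and $\|\nabla^2c_z\|=O(\eta)/\|x-z\|^2$. Therefore

$$\nabla^2f(x)=A(x)+O(\eta),\qquad A(x)=I+\sum_zc_z(x)S_z. \tag{3.6}$$

At most one $c_z(x)$ is nonzero, so $aI\preceq A(x)\preceq bI$. This proves (3.4) for small $\eta$.

By Taylor's formula and (3.6), twice the left side of (3.5) equals

$$u^T\Big(I+\sum_z\bar c_zS_z\Big)u+O(\eta)\|u\|^2,\qquad\bar c_z=2\int_0^1(1-s)\,c_z(x+su)\,ds. \tag{3.7}$$

We claim that $\bar c_z\le c_z(x)+O(\eta)$. This is clear if $x=z$. Otherwise let $v=\|u\|/\|x-z\|$. Then $\|x+su-z\|\ge|1-sv|\,\|x-z\|$, and since $\chi$ is nonincreasing,

$$c_z(x+su)\le c_z(x)+\eta\max|\chi'|\ \log^+\frac1{|1-sv|}.$$

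The integral of the last logarithm over $0\le s\le1$ is at most $\log2$ if $v\le\frac12$, and at most $2/v\le4$ otherwise. This proves the claim.

We may thus replace $\bar c_z$ in (3.7) by $\min\{\bar c_z,c_z(x)\}$. The matrix in (3.7) then becomes a convex combination of $I$ and $A(x)$, both of which are $\preceq A(x)/a$. By (3.6), the expression (3.7) is at most $a^{-1}u^T\nabla^2f(x)u+O(\eta)\|u\|^2$. In view of (3.4), this gives (3.5) for small $\eta$. **QED**

By a *pure Newton method* we mean a deterministic algorithm that learns about $f$ by evaluating $(f,\nabla f,\nabla^2f)$ at points of its choice, and whose iterates are evaluated points satisfying (1.3) with $B_k=\nabla^2f(x_k)$. It may know $\ell$, $L$ and $\kappa$, reject any number of trial steps, and accept steps that increase $f$. The cubic regularization method of Nesterov and Polyak (2006) is also of this type.

**Theorem 3.4** *Let $L>2$ and $0<\beta<1-2/L$. There are constants $\ell>0$ and $C$, depending only on $L$ and $\beta$, such that for every $\kappa>1/\ell$ there exist $n\le C(1+\log\kappa)$ and $x_1\in\Re^n$ with the following property.*

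*For every pure Newton method started at $x_1$, and every $M$, there is an $f\in C^\infty(\Re^n)$ that satisfies Assumptions 2.1 with $B=\nabla^2f$, has $E_1>0$, and for which*

$$E_{N+1}\ge(L-1)^{-2N/((\ell\kappa)^\beta-1)}E_1 \tag{3.8}$$

*whenever $x_{N+1}$ is accepted after at most $M$ evaluations.*

Thus, however large the budget $M$, a reduction by the factor $\epsilon$ cannot be guaranteed in fewer than

$$\frac{(\ell\kappa)^\beta-1}{2\log(L-1)}\,\log\frac1\epsilon$$

accepted steps.

**Proof.** We use a resisting oracle, in the manner of Nemirovsky and Yudin (1983). Choose $L'$ with $2/(1-\beta)<L'<L$, put $a=1/L'$, and let $b$ be given by Theorem 3.2 for $L'$ and $\beta$. Choose $0<\delta<a$ with $L'+\delta\le L$, and set

$$\ell=\frac{a-\delta}{b+\delta},\qquad\kappa_0=\ell\kappa.$$

Take $H$, $B(\cdot)$ and $x_1$ from Theorem 3.2.

Answer each of the first $M$ requests of the method, at a point $z$, by $(\frac12z^THz,\,Hz,\,B(z))$. Let $Z$ consist of these points, $x_1$ and the origin, and let $f$ be given by Lemma 3.3. By (3.4), $\nabla^2f(x)$ has condition number at most $\kappa_0/\ell=\kappa$, and the first inequality in (1.4) holds. The second follows from (3.5). Moreover $\min f=f(0)=0$, since $f$ is convex and $\nabla f(0)=0$.

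The method is deterministic, so when applied to $f$ it makes the same requests and receives the same answers. Its iterates form a sequence of the kind covered by Theorem 3.2, and $f$ agrees with the quadratic at these iterates. Since $L'<L$, (3.1) implies (3.8). **QED**

## 4. Models with the Wrong Scale

We now consider the simplest way in which a model Hessian can be too small:

$$f(x)=\tfrac12x^THx,\qquad I\preceq H\preceq\kappa I,\qquad B_k=H/L,\qquad L>2. \tag{4.1}$$

Here it is possible to improve on Theorem 3.1 by planning the radii. Let $q=L-1$. The function $-\alpha^{-1}\log\cos\pi\alpha$ increases from $0$ to $\infty$ on $(0,\frac12)$, because $-\log\cos$ is strictly convex and vanishes at zero together with its derivative. Hence there is a unique $\alpha=\alpha(L)\in(0,\frac12)$ such that

$$q^\alpha\cos\pi\alpha=1. \tag{4.2}$$

**TABLE I**

*The two exponents (decimals are rounded)*

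| $L$ | $\to2$ | 3 | 5 | 9 | 101 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\alpha(L)$ | 0 | 0.136 | 1/4 | 1/3 | 0.462 | 1/2 |
| $1-2/L$ | 0 | 1/3 | 3/5 | 7/9 | 0.980 | 1 |

The limiting cases of (4.1) are classical. For $L=2$ the error factors are those of the alternating direction method of Peaceman and Rachford (1955), whose cost is logarithmic in $\kappa$. For $L=\infty$ we have Richardson's iteration, for which Chebyshev steplengths give the order $\sqrt\kappa$ (Young (1953)).

We recall that, for $0<\beta<1$,

$$\int_0^\infty\frac{\log(1+z)}{z^{\beta+1}}dz=\frac{\pi}{\beta\sin\pi\beta},\qquad\int_0^\infty\frac{\log|1-z|}{z^{\beta+1}}dz=\frac{\pi\cos\pi\beta}{\beta\sin\pi\beta}. \tag{4.3}$$

These integrals, and the products with zeros at the points $j^{1/\alpha}$ used below, are borrowed from the theory surrounding the $\cos\pi\rho$ theorem for entire functions (see Boas (1954)). From (4.2) and (4.3) we obtain

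$$\int_0^\infty\log\frac{|1-qz|}{1+z}\ z^{-\alpha-1}dz=0. \tag{4.4}$$

**Theorem 4.1** *For every $L>2$, $\kappa>1$ and $N\ge1$ there are a dimension $n$, a problem (4.1) and a point $x_1\ne0$ such that every sequence (1.3) satisfies*

$$E_{k+1}\ge\tfrac12\,q^{-2N/(\kappa^\alpha-1)}E_1,\qquad k=1,\dots,N. \tag{4.5}$$

**Proof.** With $z=y/L$ we have $r_{1/L}(y)=(1-qz)/(1+z)$. The function $K=\log r_{1/L}^2$ is at most $2\log q$, and it is negative exactly when $z<2/(q-1)$. By (4.4), Lemma 2.3 applies with $\beta=\alpha$ and $d\nu=h^{-\alpha-1}dh$. For $R(h)=\prod_{i=1}^kr_{1/L}(h/\lambda_i)$ with $k\le N$, Jensen's inequality gives

$$\int R^2\,d\omega\ge q^{-2N/(\kappa^\alpha-1)}. \tag{4.6}$$

Each factor of $R$ has the form $(\mu-qh)/(\mu+h)$ with $\mu\ge0$. On $[1,\kappa]$ its modulus is at most $q$, and that of its derivative is at most $L$. The functions $R^2$ therefore have a common Lipschitz constant that depends only on $N$ and $L$.

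Partition $[1,\kappa]$ into short intervals, and move the mass $\omega_j$ of the $j$-th interval to its left endpoint $h_j$. If the intervals are short enough, $\sum_j\omega_jR(h_j)^2$ is at least half the right side of (4.6), for all $R$ simultaneously. Let $H=\operatorname{diag}(h_j)$, and let $x_1$ have components $(2\omega_j/h_j)^{1/2}$. Then $E_1=1$ and $E_{k+1}=\sum_j\omega_jR(h_j)^2$. **QED**

To construct matching multipliers, let $p=1/\alpha>2$ and define

$$P(u)=\frac{u^p-1}{u^p+1/q},\qquad\Phi(u)=\log|P(u)|,\qquad u\ge0.$$

The function $\Phi$ decreases on $[0,1)$ from the value $\log q$, and is negative on $(1,\infty)$. The substitution $z=u^{-p}/q$ in (4.4) gives $\int_0^\infty\Phi=0$. Consequently

$$c\equiv\int_0^1\Phi(u)\,du>0.$$

**Lemma 4.2** *There is a constant $C_0$, depending only on $L$, such that for all integers $1\le i\le J$ and all real $s\in[i,J]$,*

$$P(J/s)^J\prod_{j=i}^J|P(j/s)|\le C_0e^{-ci}. \tag{4.7}$$

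**Proof.** If $s$ is an integer the left side vanishes, so we assume that it is not.

We first bound $W(s)=\prod_{j=1}^\infty|P(j/s)|$. Let $\Phi_0(u)=\log(|u^2-1|/(u^2+1))$. Euler's products for $\sin$ and $\sinh$, and (4.3) with $\beta=\frac12$, give

$$\sum_{j=1}^\infty\Phi_0(j/s)=\log\frac{|\sin\pi s|}{\sinh\pi s},\qquad\int_0^\infty\Phi_0=-\pi.$$

In $\Psi=\Phi-\Phi_0$ the singularities at $u=1$ cancel. Thus $\Psi$ is continuously differentiable on $[0,\infty)$, and its integral is $\pi$. Since $\Psi'(u)=O(u^{-3})$ at infinity, $V=\int_0^\infty|\Psi'|$ is finite. Comparing $\Psi(j/s)$ with the mean of $\Psi$ over $[(j-1)/s,\,j/s]$, we find that $\sum_j\Psi(j/s)\le\pi s+V$. Hence

$$W(s)\le e^V\,\frac{2|\sin\pi s|}{1-e^{-2\pi s}}\le3e^V. \tag{4.8}$$

Next we consider the factors with $j<i$. Since $\Phi$ decreases on $[0,1)$ and $s\ge i$,

$$\sum_{j=1}^{i-1}\Phi(j/s)\ge\int_1^i\Phi(t/s)\,dt\ge\int_0^i\Phi(t/i)\,dt-\log q=ci-\log q. \tag{4.9}$$

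Finally we consider the factors with $j>J$. The function $\zeta(t)=\log\frac{1+t/q}{1-t}$ is convex on $[0,1)$ and vanishes at zero, so that

$$-\Phi(j/s)=\zeta\big((s/j)^p\big)\le(J/j)^p\,\zeta\big((s/J)^p\big).$$

Because $\sum_{j>J}(J/j)^p\le J/(p-1)\le J$, it follows that

$$\prod_{j>J}P(j/s)\ge P(J/s)^J. \tag{4.10}$$

Inequalities (4.8)–(4.10) give (4.7) with $C_0=3qe^V$. **QED**

Fix a positive integer $m$, depending only on $L$, such that

$$(1+1/m)^p\le\tfrac32,\qquad m\ge\frac p{2c},\qquad2q^2C_0^2e^{-2cm}\le\tfrac12. \tag{4.11}$$

The following cycle uses at most $2J$ trial steps.

**Algorithm 4.3**

*Step 1.* *Given $x$, set $J=\lceil m\kappa^\alpha\rceil$. Form the list consisting of $J+1$ copies of $J$, followed by $J-1,J-2,\dots,m$.*

*Step 2.* *Remove the first index $j$ from the list, and compute the step $d$ at $x$ for the multiplier $\lambda=(q/L)(j/m)^p$.*

*Step 3.* *If $f(x+d)\ge f(x)$, stop. Otherwise set $x:=x+d$. If the list is empty, stop; else go to Step 2.*

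**Theorem 4.4** *On every problem (4.1), and from every starting point, Algorithm 4.3 reduces $f$ to at most half its initial value. Repeating it reduces $f$ by a factor $\epsilon$ in at most $2\lceil m\kappa^\alpha\rceil\lceil\log_2(1/\epsilon)\rceil$ trial steps.*

**Proof.** Associate with each eigenvalue $h$ of $H$ the number $s=mh^\alpha\in[m,J]$. By (2.5), the step with index $j$ multiplies the corresponding component of $x$ by $P(j/s)$. Let $f_0$ be the initial function value. If all steps are accepted, Lemma 4.2 with $i=m$ shows that the final value is at most $C_0^2e^{-2cm}f_0\le f_0/2$.

Since $0\le P(J/s)<1$, a step with index $J$ fails only if $x=0$. Suppose then that the step with index $i-1$ fails, where $m<i\le J$. Write the current function value as $f_-+f_+$, where $f_-$ comes from the components with $s<i$ and $f_+$ from those with $s\ge i$. By Lemma 4.2,

$$f_+\le C_0^2e^{-2ci}f_0.$$

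The trial step increases $f_+$ by at most $(q^2-1)f_+$.

For $s<i$ let $t=(s/(i-1))^p$, so that $(m/i)^p\le t\le\frac32$ by (4.11). The trial step multiplies this component by a number of modulus at most $|1-t|$, and $1-(1-t)^2\ge t/2$. Thus it decreases $f_-$ by at least $\frac12(m/i)^pf_-$.

Since the step fails, we must have $f_-\le2(q^2-1)(i/m)^pf_+$. Therefore

$$f_-+f_+\le2q^2C_0^2\,(i/m)^pe^{-2ci}f_0.$$

By the second condition in (4.11) the right side is nonincreasing for $i\ge m$, and by the third it is at most $f_0/2$. **QED**

For $\kappa\ge2$ and $\epsilon\le\frac14$, Theorems 4.1 and 4.4 show that the optimal worst-case number of steps is $\kappa^\alpha\log(1/\epsilon)$, up to factors that depend only on $L$.

Theorem 4.1 also shows that a power of $\kappa$ appears, with exact Hessians, as soon as the Hessian may vary by a factor greater than 2.

**Corollary 4.5** *Let $2<L<Q$, and let $\kappa$, $N$, $n$ and $x_1$ be as in Theorem 4.1. For every pure Newton method started at $x_1$, and every $M$, there is a strongly convex $f\in C^\infty(\Re^n)$ with $E_1>0$ such that*

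$$\nabla^2f(x)\preceq Q\,\nabla^2f(y)\qquad\text{for all }x,y, \tag{4.12}$$

*all Hessians of $f$ have condition number at most $Q\kappa$, and (4.5) holds for the iterates accepted after at most $M$ evaluations.*

**Proof.** Repeat the proof of Theorem 3.4, taking $H$ from Theorem 4.1 and $B(z)=H/L$. Apply Lemma 3.3 with $a=1/L$, $b=1$, and $\delta$ so small that $1+\delta\le Q(a-\delta)$. **QED**

## 5. The Effect of Backtracking

Let us first apply Algorithm 3.1 of Nocedal and Yuan (1998) to a problem (4.1) with $2<L\le10$ and $\Delta_1\ge L\|x_1\|$. Their subproblem solver returns $d_1=-Lx_1$, which increases $f$. Their interpolation formula then gives the steplength

$$\max\Big\{0.1,\ \frac{0.5}{1+(f(x_1)-f(x_1+d_1))/d_1^Tg_1}\Big\}=\frac1L,$$

and so $x_2$ is the minimizer.

For general problems we use a sufficient decrease condition, as does Gertz (2004). The following estimate is a routine adaptation of the analysis of Karimireddy, Stich and Jaggi (2018), included to complete the comparison.

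**Theorem 5.1** *Let Assumptions 2.1 hold with $L\ge1$, and let $D>0$ be the diameter of $\{x:f(x)\le f(x_1)\}$. Let $d_k$ solve (1.2), with multiplier $\lambda_k$, and set $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the first of $1,\frac12,\frac14,\dots$ that satisfies*

$$f(x_k+td_k)\le f(x_k)+\tfrac14\,t\,g_k^Td_k. \tag{5.1}$$

*Then, for any radii,*

$$E_{k+1}\le\Big(1-\frac{3\ell}{16L}\min\Big\{1,\frac{2\Delta_k}{LD}\Big\}\Big)E_k. \tag{5.2}$$

*If the radius is doubled when $\lambda_k>0$ and kept otherwise, the error is reduced by a factor $\epsilon$ in at most*

$$\Big\lceil\log_2^+\frac{LD}{\Delta_1}\Big\rceil+\Big\lceil\frac{16L}{3\ell}\log\frac1\epsilon\Big\rceil \tag{5.3}$$

*iterations.*

**Proof.** We use the notation of Section 2 at $x=x_k$. By (1.4) and (2.1),

$$f(x_k)-f(x_k+td(\lambda))\ge t\,(1-Lt/2)\,F(\lambda). \tag{5.4}$$

Thus (5.1) holds for $t\le3/(2L)$, and so $t_k\ge3/(4L)$. Taking $t=2/L$ and $\lambda=0$ in (5.4) shows that $x_k+(2/L)d(0)$ lies in the level set. Hence $\|d(0)\|\le LD/2$.

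Let $\theta=\min\{1,\Delta_k/\|d(0)\|\}$. The step $\theta d(0)$ is feasible in (1.2), and by (2.2),

$$-g_k^Td_k\ge-\phi_k(d_k)\ge-\phi_k(\theta d(0))\ge\tfrac12\theta F(0)\ge\theta\ell E_k.$$

Therefore $E_{k+1}\le(1-3\ell\theta/(16L))E_k$, which implies (5.2).

If $\lambda_k=0$, then $\theta=1$. If $\lambda_k>0$, then $\Delta_k<LD/2$, and under the doubling rule the number of such iterations is bounded by the first term of (5.3). **QED**

The radius rule matters here, because an algorithm that backtracks only after a failure may never do so. To see this, let $f(x)=\frac12x^THx$ with $H=\operatorname{diag}(1,\kappa)$ and $\kappa\ge16$. Define

$$u_k=1-\frac{8(k-1)}\kappa,\qquad x_k=\Big(u_k,\ \frac{2(-1)^k}\kappa\Big)^T,$$

$$\lambda_k=\frac{\kappa u_k}8-1,\qquad B_k=\operatorname{diag}\Big(1,\ \frac\kappa2-\lambda_k\Big).$$

For $k\le\kappa/16$ we have $0<\lambda_k<\kappa/8$ and $\frac38H\preceq B_k\preceq H$, and $x_{k+1}-x_k$ solves (1.2) with $\Delta_k=\sqrt{80}/\kappa$. The actual reduction lies in $[4/\kappa,\,8/\kappa]$. The predicted reduction exceeds it by $4(\kappa+2\lambda_k)/\kappa^2\in[4/\kappa,\,5/\kappa]$, so their ratio lies in $[\frac49,\frac23]$.

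The customary rule that keeps the radius when this ratio is in $[\frac14,\frac34]$ is permitted by the algorithm of Nocedal and Yuan. With this rule and exact subproblem solutions, it takes $\lfloor\kappa/16\rfloor$ steps without backtracking, and $f$ stays above $f(x_1)/4$. Thus (5.3) does not hold for every version of their algorithm.

## 6. Final Remarks

Backtracking was introduced into trust region methods to save subproblem solutions. We have shown that it can also save iterations that no choice of radii can save. The loss becomes a power of $\kappa$ as soon as the model may underestimate the curvature by a factor greater than 2, and the worst-case exponent tends to 1 as this factor grows.

Our lower bounds concern the steps (1.3). They do not cover dogleg or truncated conjugate gradient steps, or trust regions whose shape is adapted to $B_k$. The functions of Lemma 3.3 have no common Lipschitz constant for their Hessians. There is therefore no conflict with local quadratic convergence, or with bounds that depend on a Hölder constant of the Hessian, such as those of Sirotenko (2026).

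Two questions remain open. First, we have shown that $1-2/L$ is the best exponent valid for all $\ell$, but we have not found the best exponent for each fixed pair $(\ell,L)$. For pure Newton methods with finite budgets on the class (4.12), Theorem 3.1 and Corollary 4.5 place it between $\alpha(Q)$ and $1-2/Q$. Second, Theorems 3.2 and 4.1 hold for random radii as well, whereas our passage to exact Hessians requires the method to be deterministic.
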